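# Limits of Drift Correction by Varying Local Stepsizes in Generally Smooth Non-Convex Federated Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Demidovich et al. (2025) showed that local gradient descent with a clipped server step finds $\varepsilon$-stationary points of $(L_0,L_1)$-smooth federated problems. With $H$ local steps, their client stepsize is of order $\varepsilon/H$. We ask how much larger it can be when the server is arbitrary but sees only the averaged client model.

In each round, the server picks a stepsize from a finite subset of $[\alpha,(1+\rho)\alpha]$, where $\rho\le1$, and between $H$ and $2H$ local steps. We assume symmetric $(L_0,L_1)$-smoothness, exact gradients, full participation of at least three clients, $H\ge3$, unrestricted dimension, and $\alpha H$ small relative to the curvature. Up to explicit problem-dependent factors, no server can guarantee a gradient norm below
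$$\alpha\min\{H,\rho^{-2}\}+\alpha^2H^2,$$
however many rounds it uses. A deterministic server that uses only the step counts $H$ and $H+1$ attains this bound, except in one parameter range where we leave a gap of $O(H^{1/7})$. With a single step count, the floor is $\alpha H$ for every $\rho\le 1$.

## 1 Introduction

In Federated Learning, clients usually take several gradient steps between communication rounds (McMahan et al., 2017). When their losses differ, the averaged update is a biased estimate of the global gradient. This effect is called *client drift* (Karimireddy et al., 2020).

Demidovich et al. (2025) control the drift under $(L_0,L_1)$-smoothness without assuming that the clients are similar. In their method Clip-LocalGDJ, the clients take small steps and the server takes a large clipped one. The number of rounds matches that of clipped gradient descent. However, to reach $\|\nabla f\|\le\varepsilon$, the total local time $\alpha H$ must be $O(\varepsilon)$, so the clients barely move.

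This restriction might be a weakness of one server rule. A server can keep its whole history, probe other points, and change the local stepsize and the number of local steps between rounds. We therefore ask: *how large can the client stepsize be if the server makes the best possible use of the averaged models it receives?*

### 1.1 Our contributions

All results hold in the model of Section 1.2, under the assumptions of Section 3. Problem-dependent factors are omitted here and given in Section 4.

- **Lower bound for all servers.** Every randomized server has an error floor of order at least $\alpha\min\{H,\rho^{-2}\}+\alpha^2H^2$. On the hard problem, with probability at least $3/4$, its replies coincide exactly with those of a different problem.

- **Optimality of the known stepsize.** If the number of local steps is fixed, or the stepsize varies by a relative amount at most $H^{-1/2}$, the floor is of order $\alpha H$. In these cases the requirement $\alpha=O(\varepsilon/H)$ cannot be relaxed.

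- **New method with two step counts.** Sweep-LocalGD uses only $H$ and $H+1$ local steps. Together with the plain pseudogradient, it matches the lower bound when $\rho\notin(H^{-1/2},H^{-1/3})$, and for every $\rho$ when $\alpha=O(H^{-4/3})$. For constant $\rho$, the largest admissible local time is thus $\min\{H\varepsilon,\sqrt\varepsilon\}$ instead of $\varepsilon$. No Lipschitz Hessian is needed.

- **New method with no loss in rounds.** With $\rho\ge1/2$ and step counts up to $2H$, Jitter-LocalGD reaches accuracy $\alpha\sqrt H+\alpha^2H^2$ in the same order of rounds as Clip-LocalGDJ.

### 1.2 Preliminaries

We consider
$$\min_{x\in\mathbb R^d}\ f(x)=\frac1M\sum_{m=1}^Mf_m(x),\qquad M\ge3,$$
with initial point $x_0=0$. Fix $\alpha>0$, $\rho\in[0,1]$ and integers $3\le H\le H'\le2H$. Put $I=[\alpha,(1+\rho)\alpha]$.

In one round, the server broadcasts a point $x$, a stepsize $a\in I$ and a step count $K\in\{H,\dots,H'\}$. It receives
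$$\mathsf O(x,a,K)=\frac1M\sum_{m=1}^M(\mathrm{Id}-a\nabla f_m)^K(x),$$
where the power denotes composition. This is the information available under secure aggregation (Bonawitz et al., 2017).

A *server* is any adaptive randomized algorithm, defined in every dimension, that runs for $P$ rounds and takes its stepsizes from a finite menu $\mathcal A\subset I$. Both $P$ and $\mathcal A$ may depend on every parameter except $d$. Its memory, computation and broadcast points are unrestricted.

The *error floor* $\varepsilon^\star$ is the infimum of all $\varepsilon$ for which some server, on every problem of Section 3, broadcasts a point with $\|\nabla f\|\le\varepsilon$ with probability at least $1/2$.

The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide universal constants unless stated otherwise. The letters $c$ and $C$ denote sufficiently small and sufficiently large universal constants.

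### 1.3 Related Work

**Local training.** The biased fixed points of local gradient descent are described by Pathak and Wainwright (2020) and Charles and Konečný (2021). Wang (2026) gives a sharp trade-off between this bias and conditioning for a fixed local procedure. Lower bounds for FedAvg and Local SGD appear in Karimireddy et al. (2020), Woodworth et al. (2020), Glasgow et al. (2022) and Patel et al. (2026). These bounds concern specific server rules. Ours is information-theoretic and lets the server change the local procedure adaptively.

**Extrapolation.** The closest positive result is due to Mangold et al. (2025). They cancel the leading $\alpha H$ bias of FedAvg by Richardson–Romberg extrapolation, assuming strongly convex clients with bounded third derivatives. Theorem 1 shows that in our class, combining stepsizes from $[\alpha,2\alpha]$ at a single step count cannot improve on $\alpha H$. Our estimators instead recover the gradient from the discretization error of the local runs. They borrow modified equations from backward error analysis (Hairer et al., 2006). Using randomization to compensate for low regularity is also a known idea for differential equations (Kruse and Wu, 2017).

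**Generalized smoothness.** The condition was introduced by Zhang et al. (2020), and its symmetric form by Chen et al. (2023). Our outer loop is the standard normalized gradient method; see Vankov et al. (2024) for its analysis with exact gradients. Crawshaw et al. (2023) study federated problems in this class under heterogeneity assumptions. Hiding a hard instance along a random direction follows Carmon et al. (2020).

## 2 New methods

All our methods share one outer loop. Given an estimate $g_t$ of $\nabla f(x_t)$, the server sets
$$x_{t+1}=x_t-\eta\frac{g_t}{\|g_t\|},\qquad\eta=\frac{\varepsilon}{4(L_0+L_1\varepsilon)},\tag{1}$$
and stays at $x_t$ if $g_t=0$. The methods differ in how they estimate the gradient at a point $x$.

**Plain pseudogradient.** The estimate used by Clip-LocalGDJ is $g=(x-\mathsf O(x,\alpha,H))/(\alpha H)$.

The new estimates use the midpoint and the slope of the last local step:
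$$\bar x(a,K)=\frac{\mathsf O(x,a,K)+\mathsf O(x,a,K+1)}2,\qquad z(a,K)=\frac{\mathsf O(x,a,K)-\mathsf O(x,a,K+1)}a.$$
Lemma 7 shows that, up to a remainder, $\bar x(a,K)$ is a function of the total time $Ka$, minus $\frac a2\nabla f(x)$, plus a term that oscillates in $a$. Thus the gradient at the *starting* point can be read from the dependence on $a$ at fixed total time. Averaging over $a$ suppresses the oscillation.

Fix a $C^\infty$ probability density $p_0$ on $\mathbb R$ supported in $[0,1]$.

**Sweep-LocalGD** (requires $\rho>0$ and $H'>H$).

1. Let $n=\lceil\rho^2H^2\rceil$. Obtain $\bar x(a,H)$ and $z(a,H)$ at $a=\alpha(1+\rho i/n)$ for $i=0,\dots,n$.
2. Let $\hat x$ and $\hat z$ be their piecewise linear interpolants on $I$.
3. With $p(a)=\frac1{\rho\alpha}p_0\big(\frac{a-\alpha}{\rho\alpha}\big)$, return
$$g=2\int_I\big(p'(a)\hat x(a)-Hp(a)\hat z(a)\big)\,da.$$

**Jitter-LocalGD** (requires $\rho\ge1/2$ and $H'=2H$). Let $\tau=3\alpha H/2$. For $a\in[\alpha,3\alpha/2]$ and $K=\lfloor\tau/a\rfloor$, put
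$$y(a)=\bar x(a,K)-(\tau-Ka)\,z(a,K).$$

1. Draw $\tilde a=\alpha(1+U/4)$, where $U$ has density $p_0$. Round it down to $a\in\alpha+\alpha H^{-2}\mathbb Z$.
2. Compute $\frac8\alpha\big(y(a)-y(a+\alpha/4)\big)$, which takes four rounds.
3. Return the average of $B$ independent copies.

## 3 Assumptions

**Assumption 1.** Each $f_m$ has a finite infimum $f_m^\star$, and $f(x_0)-\frac1M\sum_mf_m^\star\le D$ for a given $D>0$.

Write $f^\star=\inf f$, $\delta_0=f(x_0)-f^\star$ and $\Delta^\star=f^\star-\frac1M\sum_mf_m^\star$. Assumption 1 then reads $\delta_0+\Delta^\star\le D$.

**Assumption 2** (Symmetric $(L_0,L_1)$-smoothness). For given $L_0>0$ and $L_1\ge0$, every $F\in\{f,f_1,\dots,f_M\}$ is continuously differentiable and satisfies
$$\|\nabla F(x)-\nabla F(y)\|\le\Big(L_0+L_1\sup_{u\in[x,y]}\|\nabla F(u)\|\Big)\|x-y\|\quad\text{for all }x,y.\tag{2}$$

**Assumption 3** (Stable local runs). With $\bar L=L_0+ML_1^2D$, we have $\alpha H\bar L\le c_0$ for a sufficiently small universal constant $c_0$.

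Up to a constant, this is the condition $\alpha H(L_0+L_1\max_m\|\nabla f_m\|)\le1/2$ of Demidovich et al., imposed uniformly over the problem class.

## 4 Theoretical convergence rates

For $j=1,2$, define
$$Q_j=L_0^{j+1/2}D^{1/2}+M^jL_1^{2j+1}D^{j+1},\qquad\kappa=\begin{cases}H,&H'=H,\\ \min\{H,\rho^{-2}\},&H'>H,\end{cases}$$
with $0^{-2}=\infty$. Note that $Q_2\le\bar LQ_1$. Also put
$$T=1+\left\lfloor\frac{64\,\delta_0(L_0+L_1\varepsilon)}{\varepsilon^2}\right\rfloor,$$
which is the order of the number of rounds of Clip-LocalGDJ.

We begin with the lower bound, proved in Appendix B.

**Theorem 1.** *Let Assumption 3 hold. For every server there is a finite-dimensional problem satisfying Assumptions 1 and 2 on which, with probability at least $3/4$, every broadcast point satisfies*
$$\|\nabla f(x)\|\ge c\big(\alpha\kappa Q_1+\alpha^2H^2Q_2\big).$$
*For deterministic servers, the restriction to a finite menu is not needed.*

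For $L_1=0$ the hard functions are $L_0$-smooth, so the $L_0$ terms also apply under the asymmetric assumption of Demidovich et al. The $L_1$ terms are proved only for the symmetric one.

Clip-LocalGDJ also reads $\|\nabla f\|$ to set its server stepsize. This does not help it on the hard problem, because the pseudogradient at $x_0$ is zero. The same observation applies to CLERR, the reshuffling method of that paper, which takes $N$ local steps on $N$ local samples.

**Corollary 1.** *For $M\ge3$, the bound in Theorem 3 of Demidovich et al., whose drift term is proportional to $\alpha^2(N+1)\Delta^\star$, does not hold in general. It remains false if $N+1$ in that term is replaced by any factor $o(N^2)$.*

Next we state the upper bounds, proved in Appendix C.

**Theorem 2.** *Let Assumptions 1–3 hold. In each case below, iteration (1) is deterministic and broadcasts a point with $\|\nabla f\|\le\varepsilon$.*

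*(a) If $\varepsilon\ge C\alpha HQ_1$, the plain pseudogradient needs at most $T$ rounds.*

*(b) If $\rho>0$, $H'>H$ and*
$$\varepsilon\ge C\Big(\alpha\rho^{-2}Q_1+\alpha^2\big(H^2+(H/\rho)^{3/2}\big)Q_2\Big),$$
*Sweep-LocalGD needs $O((1+\rho^2H^2)T)$ rounds.*

Part (a) is essentially the guarantee of Demidovich et al. in our parameters.

**Corollary 2.** *Under Assumption 3,*
$$\varepsilon^\star\asymp\alpha\kappa Q_1+\alpha^2H^2Q_2$$
*if at least one of the following holds: $H'=H$; $\rho\le H^{-1/2}$; $\rho\ge H^{-1/3}$; $\alpha\bar L\le H^{-4/3}$. In all other cases, the formula is correct up to a factor $O(H^{1/7})$.*

Thus neither a variable stepsize nor a variable step count helps alone, and together they help only beyond the threshold $\rho\asymp H^{-1/2}$. Wherever the formula is sharp, the counts $H$ and $H+1$ give the same floor as the whole range from $H$ to $2H$. The wider range does let us prove a better bound on the number of rounds.

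**Theorem 3.** *Let Assumptions 1–3 hold, $\rho\ge1/2$, $H'=2H$ and $\varepsilon\ge C(\alpha Q_1+\alpha^2H^2Q_2)$. With $B=\lceil C\alpha^2HQ_1^2/\varepsilon^2\rceil$, Jitter-LocalGD broadcasts a point with $\|\nabla f\|\le\varepsilon$ within $4BT$ rounds, with probability at least $3/4$.*

In particular, $O(T)$ rounds suffice when $\varepsilon\ge C(\alpha\sqrt HQ_1+\alpha^2H^2Q_2)$.

## 5 Discussion

The small client stepsize of Clip-LocalGDJ is necessary when the local protocol is fixed. When both the stepsize and the step count vary, the server can remove the factor $H$ from the first-order drift, but the terms $\alpha$ and $\alpha^2H^2$ remain.

These results measure how much local training a server can tolerate. They do not show that local steps accelerate optimization. The lower bound does not cover methods that modify the local updates, such as SCAFFOLD, or servers that see individual models. The new estimators use exact gradients and exact replies.

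Two questions remain open: whether the term $\alpha^2(H/\rho)^{3/2}Q_2$ in Theorem 2 is necessary, and how many rounds are needed close to the floor.

## A Implications of generalized smoothness

Let $F$ be bounded below and satisfy (2), and put $\ell(x)=L_0+L_1\|\nabla F(x)\|$. We use three known inequalities (Chen et al., 2023; Gorbunov et al., 2024; see Lemmas 2 and 3 of Demidovich et al., 2025):
$$\|\nabla F(y)-\nabla F(x)\|\le\ell(x)e^{L_1\|y-x\|}\|y-x\|,\tag{3}$$
$$F(y)\le F(x)+\langle\nabla F(x),y-x\rangle+\tfrac12\ell(x)e^{L_1\|y-x\|}\|y-x\|^2,\tag{4}$$
$$\|\nabla F(x)\|^2\le4\ell(x)\big(F(x)-\inf F\big).\tag{5}$$

Call a point $x$ *low* if $f(x)-f^\star\le8\delta_0$.

**Lemma 1.** *At a low point $x$, let $G_m=\|\nabla f_m(x)\|$ and $\ell_m=L_0+L_1G_m$. Then $\max_m\ell_m\lesssim\bar L$ and $\frac1M\sum_m\ell_m^jG_m\lesssim Q_j$ for $j=1,2$.*

*Proof.* Let $D_m=f_m(x)-f_m^\star$. The average of the $D_m$ is at most $8D$, so $D_m\le8MD$. By (5), $G_m\le2\sqrt{\ell_mD_m}$. Hence $\ell_m\le L_0+\ell_m/2+2L_1^2D_m$, that is, $\ell_m\le2L_0+4L_1^2D_m$. Therefore
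$$\ell_m^jG_m\lesssim L_0^{j+1/2}D_m^{1/2}+L_1^{2j+1}D_m^{j+1}.$$
Average over $m$, using Jensen's inequality for the first term and $D_m\le8MD$ for the second. ∎

**Lemma 2.** *Suppose that $\mathbb E\|g-\nabla f(x)\|\le\varepsilon/8$ at every low point, conditionally on the past. Then, with probability at least $3/4$, iteration (1) satisfies $\min_{t<T}\|\nabla f(x_t)\|\le\varepsilon$.*

*Proof.* We may assume $\delta_0>0$. If $\|\nabla f(x_t)\|>\varepsilon$, then $\eta(L_0+L_1\|\nabla f(x_t)\|)\le\|\nabla f(x_t)\|/4$. Since $L_1\eta\le1/4$, inequality (4) gives
$$f(x_{t+1})\le f(x_t)-\tfrac34\eta\|\nabla f(x_t)\|+2\eta\|g_t-\nabla f(x_t)\|.$$
This also holds when $g_t=0$.

Let $t^*$ be the first time at which $x_t$ is $\varepsilon$-stationary or is not low. Before $t^*$, each step decreases $f$ by at least $\eta\varepsilon/2$ in conditional expectation. Thus
$$\mathbb E[f(x_{t^*\wedge T})-f^\star]+\tfrac12\eta\varepsilon\,\mathbb E[t^*\wedge T]\le\delta_0.$$
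By Markov's inequality, the events "$t^*\ge T$" and "$x_{t^*\wedge T}$ is not low" each have probability at most $1/8$. ∎

## B Lower bound

We first build three motions on a line whose endpoints cancel exactly, although their initial velocities do not. We then hide this line in high dimension.

### B.1 Three clients on a line

In this subsection stepsizes are measured in units of $\alpha$, so $a\in[1,2]$. A *profile* is a Lipschitz function $w:[0,\infty)\to[0.9,1.1]$. Its orbit is
$$s_0^w(a)=0,\qquad s_{k+1}^w(a)=s_k^w(a)+a\,w(s_k^w(a)).$$
For functions on $[1,2]$ we write $\|r\|_{C^1}=\sup|r|+\sup|r'|$.

**Lemma 3.** *For $|\theta|\le c$ there is a profile $w_\theta$ with $w_\theta(0)=e^\theta$ and $\mathrm{Lip}(w_\theta)\lesssim|\theta|/H$ such that, for all $K\ge H$ and $a\in[1,2]$,*
$$s_K^{w_\theta}(a)=Ka+\frac{a\theta}2+r_\theta(a),\qquad\|r_\theta\|_{C^1}\lesssim\frac{|\theta|}H.$$

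*Proof.* Fix a smooth $\chi$ on $[0,\infty)$ that vanishes on $[1/2,\infty)$ and satisfies $\chi(0)=1$ and $\int_0^\infty\chi=0$. Put
$$\varphi(s)=1+(e^{-\theta}-1)\chi(s/H),\qquad w_\theta=1/\varphi.$$
For $j=1,2,3$, the $j$-th derivatives of $\varphi$, $\log\varphi$ and $w_\theta$ are $O(|\theta|H^{-j})$. Define
$$\Psi(s,a)=\int_0^s\varphi-\frac a2\log\varphi(s),\qquad\Gamma(s,a)=\Psi(s+h,a)-\Psi(s,a)-a,\qquad h=\frac a{\varphi(s)}.$$

In the Taylor expansion of $\Gamma$, the leading terms cancel because $h\varphi=a$ and $h^2\varphi'/2=ah(\log\varphi)'/2$. What remains is
$$\Gamma=\frac{h^3}2\int_0^1(1-t)^2\varphi''(s+th)\,dt-\frac{ah^2}2\int_0^1(1-t)(\log\varphi)''(s+th)\,dt.$$
We have $h=O(1)$, $\partial_ah=O(1)$ and $\partial_sh=O(|\theta|/H)$. Hence
$$|\Gamma|+|\partial_a\Gamma|\lesssim|\theta|H^{-2},\qquad|\partial_s\Gamma|\lesssim|\theta|H^{-3}.$$

Write $s_k=s_k^{w_\theta}(a)$. Since $s_H\ge H/2$, we have $\Psi(s_H,a)=s_H$. Also $\Psi(0,a)=a\theta/2$. Telescoping gives the claimed formula for $K=H$, with $r_\theta(a)=\sum_{k<H}\Gamma(s_k,a)$. All later steps have length exactly $a$.

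Finally, derivatives in $a$ satisfy $s_{k+1}'=(1+aw_\theta'(s_k))s_k'+w_\theta(s_k)$, so $|s_k'|\lesssim H$ for $k\le H$. The bound on $\|r_\theta\|_{C^1}$ follows by the chain rule. ∎

The next lemma produces any small displacement exactly, without changing the initial velocity. On a narrow window it needs much less curvature.

**Lemma 4.** *Let $r\in C^1[1,2]$ and $\nu=\|r\|_{C^1}\le c$. In each case below there is a profile with $w(0)=1$, $|w-1|\le2\nu$ and $s_K^w(a)=Ka+r(a)$.*

*(i) The identity holds for $a\in[1,2]$ and $K\ge3$, and $\mathrm{Lip}(w)\lesssim\nu$.*

*(ii) Given an integer $n\ge1$ with $n\rho\le1/2$, the identity holds for $a\in[1,1+\rho]$ and $K>n$, and $\mathrm{Lip}(w)\lesssim\nu/n^2$.*

*Proof.* Let $y(a)=r(a)/a$. Both $|y|$ and $|y'|$ are at most $\nu$ on $[1,2]$.

(i) Extend $y$ linearly to zero at $5/2$, and by zero afterwards. For $a\in[1,3/2]$, let $b(a)\in[-2\nu,2\nu]$ solve
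$$b=y(a)-y(2a+ab).$$
The right side is a $3\nu$-contraction in $b$ and is $O(\nu)$-Lipschitz in $a$. So $b(a)$ exists, is unique and is $O(\nu)$-Lipschitz. Moreover, $b(3/2)=y(3/2)$.

Put $b=y$ on $[3/2,\infty)$, put $b(s)=sb(1)$ on $[0,1]$, and let $w=1+b$. Then $s_1=a$, $s_2=2a+ab(a)\ge3/2$ and $s_3\ge5/2$. For $a\le3/2$, the defining equation gives $b(s_1)+b(s_2)=y(a)$. For $a\ge3/2$, the same identity holds because $s_2\ge5/2$. All other $b(s_k)$ vanish, so $s_K=Ka+ay(a)$.

(ii) We prescribe the orbit and read off the profile. Let $c_k=\min\{k,n+1-k\}/Z$ for $0\le k\le n+1$, and $c_k=0$ afterwards. Here $Z\ge n^2/4$ makes the sum equal to one. Set
$$\sigma_k(a)=ka+r(a)\sum_{j<k}c_j.$$
For $k\ge1$ we have $\sigma_k'\ge k/2$. For $0\le k\le n$,
$$\sigma_{k+1}(1)-\sigma_k(1+\rho)\ge1-k\rho-2\nu\ge1/4.$$
So the intervals $\sigma_k([1,1+\rho])$, $0\le k\le n+1$, are ordered and separated by gaps of length at least $1/4$.

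Define $w(\sigma_k(a))=1+c_ky(a)$ for $0\le k\le n$. Put $w=1$ on $[\sigma_{n+1}(1),\infty)$, and interpolate linearly across the gaps. Then $\sigma_{k+1}=\sigma_k+aw(\sigma_k)$ for every $k$, so $s_k^w=\sigma_k$.

On the $k$-th interval, $k\ge1$, the slope of $w$ is at most $2c_k\nu/k\le2\nu/Z$ in magnitude. Across a gap, $w$ changes by at most $|c_{k+1}-c_k|\nu+c_k\rho\nu\le2\nu/Z$. ∎

**Lemma 5.** *Let $0<\lambda H\le c$. There are profiles $w_1,w_2,w_3$ with Lipschitz constants $O(\lambda)$ such that*
$$s_K^{w_1}(a)+s_K^{w_2}(a)=2s_K^{w_3}(a)\quad\text{for all }a\in[1,1+\rho],\ H\le K\le H',\tag{6}$$
$$\beta:=w_1(0)+w_2(0)-2w_3(0)\asymp\lambda\kappa+\lambda^2H^2.$$

*Proof.* **Case $H'=H$.** Let $\theta=\lambda H$, $w_1=w_2=w_\theta$ and $\gamma=1+\lambda/2$. Lemma 3 gives $s_H^{w_\theta}(a)=\gamma Ha+r_\theta(a)$. Apply Lemma 4(i) to $r_\theta/\gamma$, whose $C^1$ norm is $O(\lambda)$, and call the resulting profile $w$. Put $w_3(s)=\gamma w(s/\gamma)$. Then $s_H^{w_3}=\gamma s_H^w$, which proves (6). Also $\beta=2(e^\theta-\gamma)\asymp\lambda H$, and $\lambda H$ dominates $\lambda^2H^2$.

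**Case $H'>H$.** We give two constructions and take the one with larger $\beta$.

For the first, let $\theta=\lambda\kappa$ and $w_1=w_2=w_\theta$. The target $r(a)=a\theta/2+r_\theta(a)$ has $C^1$ norm $O(\lambda\kappa)$. If $\kappa<4$, obtain $w_3$ from Lemma 4(i). Otherwise use Lemma 4(ii) with $n=\lfloor\sqrt\kappa/2\rfloor$, which satisfies $n\rho\le1/2$ and $n<H$. In both cases $\mathrm{Lip}(w_3)\lesssim\lambda$ and $\beta=2(e^\theta-1)\asymp\lambda\kappa$.

For the second, let $\theta=\lambda H$, $w_1=w_\theta$ and $w_2=w_{-\theta}$. The terms $\pm a\theta/2$ cancel. Obtain $w_3$ from Lemma 4(i) with $r=(r_\theta+r_{-\theta})/2$, whose $C^1$ norm is $O(\lambda)$. Then $\beta=2\cosh\theta-2\asymp\lambda^2H^2$. ∎

### B.2 Proof of Theorem 1

**Step 1: scales.** We use $J$ triples of active clients, a gradient scale $G$ and a curvature scale $\ell$. There are two choices, the second only when $L_1>0$:
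$$\text{(I)}\ \ J=\lfloor M/3\rfloor,\ \ G=\frac{\sqrt{L_0D}}5,\ \ \ell=L_0;\qquad\text{(II)}\ \ J=1,\ \ G=\frac{ML_1D}{75},\ \ \ell=L_1G.$$
In both,
$$\ell\le\bar L,\qquad\frac{75JG^2}{M\ell}\le D.\tag{7}$$

Apply Lemma 5 with $\lambda=c_1\alpha\ell$, where $c_1\le1$ is a universal constant fixed in Step 2. Put $\varepsilon_0=JG\beta/(2M)$. In choice (I), $\varepsilon_0$ has the order of the $L_0$ terms of $\alpha\kappa Q_1+\alpha^2H^2Q_2$. In choice (II), it has the order of the $L_1$ terms. It therefore suffices to prove the lower bound $\varepsilon_0$ for each choice.

**Step 2: velocities.** Define $V_1,V_2,V_3$ on $\mathbb R$ by
$$\begin{aligned}s\ge0:&\quad V_1=w_1(s),&&V_2=w_2(s),&&V_3=\beta-V_1-V_2;\\ s\le0:&\quad V_3=-2w_3(-s/2),&&V_2=w_2(0),&&V_1=\beta-V_2-V_3.\end{aligned}$$
The two definitions agree at zero, and $V_1+V_2+V_3\equiv\beta$. By Assumption 3 we may assume $\beta\le0.1$, so $0.7\le|V_i|\le2.2$. Fix $c_1$ so that $\mathrm{Lip}(V_i)\le\alpha\ell/32$.

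From now on $a\in I$ denotes the actual stepsize. Let
$$t_{i,0}=0,\qquad t_{i,k+1}=t_{i,k}+aG\,V_i\big(t_{i,k}/(\alpha G)\big).$$
These three sequences are $\alpha Gs_k^{w_1}$, $\alpha Gs_k^{w_2}$ and $-2\alpha Gs_k^{w_3}$, evaluated at $a/\alpha$. By (6),
$$t_{1,K}+t_{2,K}+t_{3,K}=0\quad\text{for }H\le K\le H'.\tag{8}$$
For $k\le2H$ we have $|t_{i,k}|\le S:=9\alpha HG$.

**Step 3: losses on the line.** Let $\mathcal Z$ be the finite set of all $t_{i,k}$ with $k\le2H$ and $a\in\mathcal A$. Take $r_0\in(0,S]$ at most a quarter of the smallest gap in $\mathcal Z$. Let $\pi$ be the continuous function that equals $t$ on $[t-r_0,t+r_0]$ for each $t\in\mathcal Z$, is linear between these intervals, and is constant on the two unbounded pieces. It is $2$-Lipschitz and $|\pi|\le S$.

Put $E(t)=\exp\big(-\frac\ell{8G}(|t|-2S)_+\big)$, and fix $S'>2S$ with $\ell E(S')\le L_0/2$. Choose $\mu>0$, independently of the menu, with
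$$\mu S\le\min\{G/5,\varepsilon_0\},\qquad\mu\le\ell/32,\qquad\mu(1+L_1S')\le L_0/4.$$
Define $h_i(0)=0$ and
$$h_i'(t)=-\Big[G\,V_i\big(\pi(t)/(\alpha G)\big)+\mu\pi(t)\Big]E(t).$$
The bracket has magnitude between $G/2$ and $5G/2$. Since $\alpha H\ell\le1/9$,
$$\sup|h_i|\le\tfrac52G\,(2S+8G/\ell)\le25G^2/\ell.\tag{9}$$

Assign each of $h_1,h_2,h_3$ to $J$ clients, and the zero function to the other clients. The average $\bar h$ satisfies
$$\bar h'=-\frac JM(G\beta+3\mu\pi)E.$$

We claim that every $h\in\{h_1,h_2,h_3,\bar h,0\}$ satisfies, almost everywhere,
$$|h''|\le L_0/2+L_1|h'|,\qquad\text{and}\qquad|h''(t)|\le L_0/2\ \text{ for }|t|\ge S'.\tag{10}$$

For $|t|<2S$, we have $|\bar h''|\le2\mu\le L_0/2$ and $|h_i''|\le2(\ell/32+\mu)\le\ell/8$. The last quantity equals $L_0/8$ in choice (I) and is at most $L_1|h_i'|/4$ in choice (II).

For $|t|>2S$, the function $\pi$ is locally constant, so $|h''|=\frac\ell{8G}|h'|\le\frac5{16}\ell E(t)$. This is at most $L_0/2$ in choice (I) and equals $L_1|h'|/8$ in choice (II). The choice of $S'$ gives the second part of (10).

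**Step 4: embedding.** Fix a smooth $\zeta:[0,\infty)\to[0,1]$ that equals one on $[0,1]$ and zero on $[2,\infty)$. For a unit vector $u\in\mathbb R^d$ and $R\ge1$, a client with assigned function $h$ has loss
$$F_h(x)=\frac\mu2\|x\|^2+\zeta(\|x\|/R)\,h(\langle u,x\rangle).$$
Then $f=F_{\bar h}$ and $f(0)=0$. Assumption 1 follows from (7) and (9).

Write $t=\langle u,x\rangle$. The gradient of $F_h$ is Lipschitz, and
$$\nabla F_h=\mu x+\zeta h'(t)u+O(1/R),\qquad\nabla^2F_h=\mu\,\mathrm{Id}+\zeta h''(t)uu^\top+O(1/R)\quad\text{a.e.}$$
In this step the hidden constants depend on the problem parameters, but not on $d$, $u$ or $R$.

If $|t|\ge S'$, then $\|\nabla^2F_h\|\le3L_0/4+O(1/R)$. If $|t|<S'$, the $u$-component of the gradient gives $\zeta|h'|\le\|\nabla F_h\|+\mu S'+O(1/R)$. By (10), in both cases
$$\|\nabla^2F_h\|\le\tfrac34L_0+L_1\|\nabla F_h\|+O(1/R).$$
Hence there is $R_0\ge\max\{1,\varepsilon_0/\mu\}$ such that $\|\nabla^2F_h\|\le L_0+L_1\|\nabla F_h\|$ almost everywhere whenever $R\ge R_0$. Integrating gives (2) on almost every segment, and continuity extends it to all segments. So Assumption 2 holds.

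**Step 5: replies.** Call $x$ *blind* if either $\|x\|\ge4R$, or $\|x\|\le R/2$ and $|\langle u,x\rangle|\le r_0$. We claim that at every blind point, for $a\in\mathcal A$ and $H\le K\le H'$,
$$\mathsf O(x,a,K)=(1-a\mu)^Kx,\qquad\|\nabla f(x)\|\ge\varepsilon_0.\tag{11}$$
Enlarge $R_0$ so that $R_0>2S$, and note that $Ka\mu\le1/2$.

If $\|x\|\ge4R$, all local iterates have norm at least $2R$ and see only the quadratic term. Also $\|\nabla f(x)\|=\mu\|x\|\ge\varepsilon_0$.

In the other case, we show by induction that the $k$-th iterate of a client of type $i$ is $(1-a\mu)^kx+t_{i,k}u$. This point has norm below $R$, and its $u$-coordinate is within $r_0$ of $t_{i,k}$. So $\zeta=E=1$ and $\pi=t_{i,k}$ there, and the gradient equals
$$\mu(1-a\mu)^kx-G\,V_i\big(t_{i,k}/(\alpha G)\big)u.$$
This gives the next iterate. Averaging over all clients and using (8) proves the first part of (11). For the second, $\pi(\langle u,x\rangle)=0$, so
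$$\langle u,\nabla f(x)\rangle=\mu\langle u,x\rangle-2\varepsilon_0\le-\varepsilon_0.$$

**Step 6: the server.** Let $R_j=8^jR_0$ for $1\le j\le8P$, and take $d\ge2PR_{8P}^2/r_0^2$. Run the server on the *null problem*, in which every client has loss $\frac\mu2\|x\|^2$.

The $8P$ shells $\{R_j/2<\|x\|<4R_j\}$ are disjoint, and the server broadcasts $P$ points. So some shell is visited with probability at most $1/8$. Let $R$ be the corresponding $R_j$.

Draw $u$ uniformly from the unit sphere, independently of this run. For $\|x\|\le R/2$, Chebyshev's inequality gives
$$\Pr\big(|\langle u,x\rangle|>r_0\big)\le\frac{R^2}{4dr_0^2}\le\frac1{8P}.$$
Consequently, for some fixed $u$, all points of the null run are blind with probability at least $3/4$. On that event, by (11) and induction on the rounds, the run on our problem with the same random seed is identical to the null run. Every point in it has $\|\nabla f\|\ge\varepsilon_0$.

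For a deterministic server with arbitrary stepsizes in $I$, perform the null run in dimension $P+1$. Let $\mathcal A$ be the set of stepsizes it uses. Take $u$ orthogonal to all its broadcast points, and take $R\ge R_0$ at least twice their largest norm. All these points are then blind. ∎

### B.3 Proof of Corollary 1

Take $L_1=0$, $H=H'=N$, $\mathcal A=\{\alpha\}$ and $\theta=\alpha NL_0\le c_0$. Use the problem from choice (I), and give each client $N$ identical sample losses. An epoch of CLERR is then $N$ local gradient steps.

By (11), the pseudogradient at $x_0=0$ vanishes, so CLERR never moves. Moreover, $\|\nabla f(0)\|^2/L_0\gtrsim\theta^2D$. Since $|\bar h'|\lesssim G\beta E$, we have $\delta_0\le\sup|\bar h|\lesssim\theta D$. Also $\Delta^\star\le D$.

The stepsize conditions of the cited theorem permit $T_0=\lfloor1/(3\theta^2)\rfloor$ epochs. With a factor $\phi(N)$ in the drift term, its conclusion would give
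$$\theta^2D\lesssim\frac{\delta_0}{T_0}+\alpha^2L_0^2\,\phi(N)\Delta^\star\lesssim\theta^3D+\theta^2D\,\frac{\phi(N)}{N^2}.$$
If $\phi(N)=o(N^2)$, this fails for a small fixed $\theta$ and large $N$. ∎

## C Upper bounds

### C.1 Expansion of the local runs

Let $\psi(s)=s-\lfloor s\rfloor-1/2$. For a Lipschitz path $v$ in $\mathbb R^d$, define
$$W(a,t)=\int_0^t\psi(s/a)\,v'(s)\,ds.$$
Integration by parts on each interval of length $a$ gives the Euler–Maclaurin identity
$$a\sum_{j<k}v(ja)=\int_0^{ka}v+\frac a2\big(v(0)-v(ka)\big)+aW(a,ka).\tag{12}$$

In Lemmas 6 and 7 we assume $\rho>0$. For a function of $a$, let $\|\cdot\|_I$ denote the root mean square of its norm under the uniform distribution on $I$.

**Lemma 6.** *Suppose $\|v'\|\le U$ almost everywhere.*

*(i) For fixed $t$, $\|W(\cdot,t)\|_I\lesssim U\sqrt{\alpha t/\rho}$.*

*(ii) Let $q\in C^2(\mathbb R)$ be supported in $I$, with $|q^{(j)}|\lesssim(\rho\alpha)^{-1-j}$ for $j=0,1,2$. Then both $\int q(a)W(a,t)\,da$ and $\int q(a)W(a,Ha)\,da$ have norm $O(\alpha U/\rho)$.*

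*Proof.* Substitute $\omega=1/a$.

(i) We have $\psi(s)=-\sum_{j\ge1}\sin(2\pi js)/(\pi j)$ locally in $L^2$. The density of $\omega$ is at most $4\alpha/\rho$. By Plancherel's theorem,
$$\Big\|\int_0^t\sin(2\pi js/a)\,v'(s)\,ds\Big\|_I^2\le\frac{4\alpha}\rho\cdot\frac{U^2t}j.$$
Apply Minkowski's inequality and $\sum_jj^{-3/2}<\infty$.

(ii) The function $\tilde q(\omega)=q(1/\omega)\omega^{-2}$ is supported in an interval of length at most $\rho/\alpha$, and $|\tilde q^{(j)}|\lesssim(\alpha/\rho)^{1+j}$. By Fubini's theorem, each integral has norm at most $U\int_0^\infty|k(s)|\,ds$, where
$$k(s)=\int_0^\Omega\psi(\omega s)\,\tilde q(\omega)\,d\omega.$$
Here $\Omega=\infty$ for the first integral and $\Omega=H/s$ for the second.

Clearly $|k|\lesssim1$. Integrating by parts twice, with bounded periodic antiderivatives of $\psi$, also gives
$$|k(s)|\lesssim\frac{|\tilde q(\Omega)|}s+\Big(\frac\alpha{\rho s}\Big)^2.$$
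Use the first bound for $s\le\alpha/\rho$ and the second for larger $s$. The boundary term vanishes when $\Omega=\infty$. Otherwise it contributes
$$\int_0^\infty|\tilde q(H/s)|\frac{ds}s=\int|\tilde q(\omega)|\frac{d\omega}\omega\lesssim\alpha.$$
Hence $\int|k|\lesssim\alpha/\rho$. ∎

**Lemma 7.** *At every low point $x$ there is a Lipschitz path $v:[0,4\alpha H]\to\mathbb R^d$, with $v(0)=\nabla f(x)$ and $\|v'\|\lesssim Q_1$, such that for all $a\in I$ and $K<2H$,*
$$\bar x(a,K)=x-\int_0^{Ka}v-\frac a2\nabla f(x)-aW(a,Ka)+\mathcal R(a,K),\tag{13}$$
$$z(a,K)=v(Ka)+O(\alpha^2HQ_2).\tag{14}$$
*The remainder satisfies*
$$\|\mathcal R(a,K)\|\lesssim\alpha^3H^2Q_2,\qquad\|\mathcal R(\cdot,K)\|_I\lesssim\alpha^3H\big(\rho H+\sqrt{H/\rho}\big)Q_2.\tag{15}$$
*Moreover, as functions of $a\in I$, $z(a,H)$ is $O(HQ_1)$-Lipschitz and $\bar x(a,H)+(H+\frac12)a\nabla f(x)$ is $O(\alpha H^2Q_1)$-Lipschitz.*

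*Proof.* We prove the statements for one client $F$, with $Q_j$ replaced by $\ell^jG$, where $G=\|\nabla F(x)\|$ and $\ell=L_0+L_1G$. Averaging and Lemma 1 then give the result, since $W$ is linear in $v$.

**Local bounds.** Put $\bar t=4\alpha H$. By Lemma 1 and Assumption 3, $\ell\bar t$ is as small as we wish. Let $\mathcal B$ be the closed ball of radius $4G\bar t$ around $x$. By (3) and (2), on $\mathcal B$ the gradient has norm at most $2G$ and is $2\ell$-Lipschitz. So the local iterates $x_k=(\mathrm{Id}-a\nabla F)^K(x)\big|_{K=k}$, $k\le2H$, stay in $\mathcal B$ and satisfy
$$\|\nabla F(x_k)-\nabla F(x)\|\lesssim\alpha H\ell G.\tag{16}$$

**Reference path.** Let $Y:[0,\bar t]\to\mathcal B$ solve
$$Y(t)=x-\int_0^t\nabla F(Y(s))\,ds-\frac\alpha2\big(\nabla F(x)-\nabla F(Y(t))\big).$$
The right side maps continuous $\mathcal B$-valued paths to such paths, and it is a contraction with constant $2\ell\bar t+\alpha\ell$. So $Y$ exists. The equation also gives $Y(0)=x$ and $\mathrm{Lip}(Y)\le2G/(1-\alpha\ell)\le3G$. Set $v=\nabla F\circ Y$. This path does not depend on $a$, and $\|v'\|\le6\ell G$.

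**Error recursion.** Let $e_k=x_k-Y(ka)$ and $\xi_k=\nabla F(x_k)-v(ka)$, so that $\|\xi_k\|\le2\ell\|e_k\|$. By (12),
$$x_k=x-\int_0^{ka}v-\frac a2\big(v(0)-v(ka)\big)-aW(a,ka)-a\sum_{j<k}\xi_j.\tag{17}$$
Subtracting the equation for $Y(ka)$ gives
$$e_k=-\frac{a-\alpha}2\big(v(0)-v(ka)\big)-aW(a,ka)-a\sum_{j<k}\xi_j.$$

The first term is $O(\rho\alpha^2H\ell G)$. For the second, $\|W(a,ka)\|\lesssim\alpha H\ell G$ and $\|W(a,ka)-W(a,k\alpha)\|\lesssim\rho\alpha H\ell G$, while Lemma 6(i) bounds $W(\cdot,k\alpha)$. The third term is at most half the largest error, both in the supremum norm over $a$ and in $\|\cdot\|_I$. Therefore
$$\max_k\sup_a\|e_k\|\lesssim\alpha^2H\ell G,\qquad\max_k\|e_k\|_I\lesssim\alpha^2\big(\rho H+\sqrt{H/\rho}\big)\ell G.$$

For one client, $z=v(Ka)+\xi_K$ and $\bar x=x_K-\frac a2z$. Hence (17) yields (13)–(15), with $\mathcal R=-a\sum_{j<K}\xi_j-\frac a2\xi_K$.

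**Dependence on the stepsize.** Runs with stepsizes $a,b\in I$ satisfy
$$\|x_{k+1}^a-x_{k+1}^b\|\le(1+4\alpha\ell)\|x_k^a-x_k^b\|+2G|a-b|.$$
So $a\mapsto\nabla F(x_k^a)$ is $O(H\ell G)$-Lipschitz for $k\le H$, which proves the claim for $z$. The claim for $\bar x$ follows from this, (16) and
$$\bar x(a,H)+(H+\tfrac12)a\nabla F(x)=x-a\sum_{k<H}\big(\nabla F(x_k)-\nabla F(x)\big)-\frac a2\big(\nabla F(x_H)-\nabla F(x)\big).$$
∎

### C.2 Proof of Theorem 2

Both estimators are deterministic, so the event in Lemma 2 has probability zero or one. It suffices to show that the error at low points is at most $\varepsilon/8$.

(a) Inequality (16) does not use $\rho>0$. Together with Lemma 1, it bounds the error of the plain pseudogradient by $O(\alpha HQ_1)$.

(b) The grid has mesh $\rho\alpha/n$, linear interpolation preserves affine functions, and $\int|p'|\lesssim1/(\rho\alpha)$. By the last part of Lemma 7, replacing $\hat x$ and $\hat z$ with $\bar x(\cdot,H)$ and $z(\cdot,H)$ changes $g$ by
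$$O(\alpha H^2Q_1/n)=O(\alpha\rho^{-2}Q_1).$$

Now substitute (13) and (14). Integration by parts gives
$$2\int p'(a)\Big(x-\int_0^{Ha}v-\frac a2\nabla f(x)\Big)da-2H\int p(a)\,v(Ha)\,da=\nabla f(x).$$
Three errors remain.

- Lemma 6(ii) with $q(a)=\rho\,a\,p'(a)$ gives $\big\|\int p'(a)\,aW(a,Ha)\,da\big\|\lesssim\alpha\rho^{-2}Q_1$.
- By (15), $\big\|\int p'(a)\mathcal R(a,H)\,da\big\|\lesssim\|\mathcal R(\cdot,H)\|_I/(\rho\alpha)\lesssim\alpha^2\big(H^2+(H/\rho)^{3/2}\big)Q_2$.
- The remainder in (14) contributes $O(\alpha^2H^2Q_2)$.

For large $C$, the total error is at most $\varepsilon/8$. Each estimate takes $2(n+1)$ rounds. ∎

### C.3 Proof of Corollary 2

Write $\Phi=\alpha\kappa Q_1+\alpha^2H^2Q_2$. Theorem 1 gives $\varepsilon^\star\gtrsim\Phi$. The methods of Theorem 2 use finite menus, and $\delta_0\le D$ bounds their number of rounds, so they are servers in our sense.

If $\kappa=H$, Theorem 2(a) gives $\varepsilon^\star\lesssim\Phi$. Otherwise $H'>H$ and $\kappa=\rho^{-2}$, and Theorem 2(b) gives
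$$\varepsilon^\star\lesssim\Phi+X,\qquad X=\alpha^2(H/\rho)^{3/2}Q_2.$$
If $\rho\ge H^{-1/3}$, then $X\le\alpha^2H^2Q_2$. In general, with $\lambda=\alpha Q_2/Q_1\le\alpha\bar L$,
$$X=H\lambda^{3/4}\,(\alpha\rho^{-2}Q_1)^{3/4}(\alpha^2H^2Q_2)^{1/4}\le H\lambda^{3/4}\Phi.$$
This settles the case $\alpha\bar L\le H^{-4/3}$.

For the remaining cases, if $\lambda\le H^{-8/7}$, then $X\le H^{1/7}\Phi$. If $\lambda>H^{-8/7}$, Theorem 2(a) gives $\varepsilon^\star\lesssim\alpha HQ_1\le\Phi/(\lambda H)\le H^{1/7}\Phi$. ∎

### C.4 Proof of Theorem 3

The method uses only stepsizes in $[\alpha,3\alpha/2]$, so we apply Lemmas 6 and 7 with $\rho=1/2$. Its step counts satisfy $H\le K$ and $K+1\le2H$.

Let $x$ be low. Since $0\le\tau-Ka<a$, Lemma 7 gives
$$y(a)=x-\int_0^\tau v-\frac a2\nabla f(x)-aW(a,\tau)+O(\alpha^2Q_1+\alpha^3H^2Q_2).$$

For $a,b\in[\alpha,3\alpha/2]$ we have
$$\int_0^\tau|\psi(s/a)-\psi(s/b)|\,ds\lesssim H^2|a-b|.$$
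Indeed, the intervals between corresponding jump points $ja$ and $jb$ have total length $O(H^2|a-b|)$. Outside them, the integrand equals $s|1/a-1/b|$. So rounding $\tilde a$ changes each value of $W$ by $O(\alpha Q_1)$.

One copy of the estimator therefore equals
$$\nabla f(x)+\frac8\alpha\Big[\big(\tilde a+\tfrac\alpha4\big)W\big(\tilde a+\tfrac\alpha4,\tau\big)-\tilde a\,W(\tilde a,\tau)\Big]+O(\alpha Q_1+\alpha^2H^2Q_2).$$
The middle term has mean $O(\alpha Q_1)$, by Lemma 6(ii) with $q$ equal to $a/\alpha$ times the density of $\tilde a$ or of $\tilde a+\alpha/4$. Its second moment is $O(\alpha^2HQ_1^2)$ by Lemma 6(i), because both densities are $O(1/\alpha)$.

Averaging $B$ independent copies gives
$$\mathbb E\|g-\nabla f(x)\|\lesssim\alpha Q_1+\alpha^2H^2Q_2+\alpha Q_1\sqrt{H/B}.$$
For large $C$, this bounds the expected error by $\varepsilon/8$, and Lemma 2 completes the proof. ∎
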